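# Polynomial Complexity and Superlinear Convergence of Newton Interior-Point Steps for Sufficient Linear Complementarity Problems without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Key Words:** Linear complementarity problems, quadratic programming, primal-dual interior-point algorithms, degeneracy, polynomiality, superlinear convergence.

## Abstract

Ji, Potra, Tapia and Zhang gave parameter rules under which the Newton interior-point method has $O(nL)$ complexity and converges superlinearly, provided its iterates converge to a strictly complementary solution. We remove this proviso without changing the Newton direction. Our results hold for $P_*(\kappa)$ problems with known $\kappa$, a strictly feasible starting point and a nonzero right-hand side. The class includes convex quadratic programs and monotone problems.

Under new rules for the centering parameter and the step-length, the iterates converge and the gap has Q-order at least $\sqrt5-1$. Finitely many trial steps are discarded. Counting these, monotone problems need $O(\sqrt nL)$ linear systems after an initial centering phase whose length is independent of $L$. A variant that modifies the right-hand side of the Newton system has Q-order two, with one linear system per iteration.

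## 1 Introduction

The basic primal-dual interior-point method for linear complementarity problems (LCP) takes Newton steps and has two control parameters, a centering parameter and a step-length. For monotone problems, Ji, Potra, Tapia and Zhang [5] chose them so as to obtain $O(nL)$ complexity and Q-superlinear convergence. The second property assumes that the iterates converge and that their limit is strictly complementary. The bound $O(\sqrt nL)$ is due to Kojima, Mizuno and Yoshise [8], and Ye and Anstreicher [20] combined it with quadratic convergence when a strictly complementary solution exists. Polynomial bounds for $P_*(\kappa)$ problems were given in [7], and their dependence on $\kappa$ was recently improved in [9].

A problem with no strictly complementary solution is called *degenerate*. On such problems, Monteiro and Wright [13] proved that methods which asymptotically behave like the pure Newton method are at best linearly convergent; see also El-Bakry, Tapia and Zhang [2]. The superlinear methods developed since then change the step. Mizuno [11] modifies the direction using an estimate of the degenerate indices. Sturm [18] uses second derivatives of the central path and obtains order $3/2$. The methods of Stoer, Wechs and Mizuno [17] and of Potra and Stoer [15] reach Q-order $(p+1)/2$ with one factorization and $p$ solves per iteration. Variants with a finite termination step are also given in [17].

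We show that the Newton direction need not be changed. Under the assumptions stated below, we prove the following.

* New choices of the two parameters of [5] give convergent iterates and a gap of Q-order at least $\sqrt5-1$, whether or not the problem is degenerate (Theorem 5.1). Over two steps the order is at least $\varphi=(1+\sqrt5)/2$.
* For monotone problems the complexity is $O(\sqrt nL)$ plus a start-up term independent of $L$. This count includes finitely many discarded trial steps (Theorem 4.1).
* All step-lengths are less than $2$, and no smaller bound permits superlinear convergence on all problems (Proposition 2.1).
* With a right-hand side modified in the spirit of [11], one solve per iteration gives Q-order two with the same complexity (Theorem 5.2). On degenerate problems, [15, 17] use three solves for this order.

To our knowledge, Theorem 5.1 is the first superlinear convergence theorem for general degenerate problems that uses only the standard interior-point Newton direction. Its order per solve, $\sqrt\varphi\approx1.272$, slightly exceeds the best value $2^{1/3}\approx1.260$ of $((p+1)/2)^{1/p}$, although it uses more factorizations.

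Several ingredients are borrowed. Alternating ordinary and nearly doubled Newton steps is a known device for singular equations [3, 6], and Oberlin and Wright [14] applied it to an equation reformulation of complementarity problems. Those iterations do not have to remain positive, which is the main difficulty here. Returning to a saved point after a failed trial is the watchdog technique [1]. The three-scale description of the central path used in Section 5 goes back to [12, 16].

We study the horizontal problem

$$Mx+Ny=h,\qquad xy=0,\qquad (x,y)\ge0, \tag{1.1}$$

where $M,N\in\mathbf R^{n\times n}$ and $xy$ is the componentwise product. A point $z=(x,y)\ge0$ satisfying the linear equations is *feasible*, and *strictly feasible* if $z>0$. A subspace of $\mathbf R^p\times\mathbf R^p$ is called $P_*(\kappa)$ if all its elements $(u,v)$ satisfy

$$u^Tv\ge-4\kappa\sum_i\max(u^iv^i,0). \tag{1.2}$$

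**Standing assumptions.**

1. The subspace $\mathcal L=\{(u,v):Mu+Nv=0\}$ is $P_*(\kappa)$ for a known $\kappa\ge0$.
2. A strictly feasible point $z_0$ is given.
3. $h\ne0$. (Otherwise $z=0$ solves the problem.)

The linear programs, convex quadratic programs and monotone LCPs of [5] have $\kappa=0$. For $N=-I$, (1.2) holds on $\mathcal L$ for some $\kappa$ exactly when $M$ is sufficient [19]. We work in exact real arithmetic.

Components and subvectors are written $x^i$ and $x^B$. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. We put

$$w=xy,\qquad \mu=\frac{x^Ty}{n},\qquad d=\|w/\mu-e\|,\qquad K=1+2\kappa .$$

A positive sequence $a_k\to0$ has *Q-order at least $q$* if $\liminf\,(\ln a_{k+1}/\ln a_k)\ge q$. For $q>1$ this implies $a_{k+1}/a_k\to0$. The *two-step Q-order* is defined with $a_{k+2}$ in place of $a_{k+1}$.

Section 2 recalls the algorithm and Section 3 gives the parameter rules. Sections 4 and 5 contain the global and local analyses, and Section 6 discusses the scope of the results.

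## 2 Algorithm

The framework of [5] can be written as follows.

**Algorithm 1.** *Start from $z_0$. For $k=0,1,2,\dots$:*

**Step 1.** *Choose $\sigma_k\in(0,1)$ and set $\tau=\sigma_k\mu_k$.*

**Step 2.** *At $z=z_k$, find $\Delta z=(\Delta x,\Delta y)$ such that*

$$\Delta z\in\mathcal L,\qquad y\,\Delta x+x\,\Delta y=\tau e-w. \tag{2.1}$$

**Step 3.** *Choose $\alpha_k>0$ such that $z_{k+1}=z_k+\alpha_k\Delta z$ is positive.*

With $g=\Delta x\,\Delta y$, the products along the step are

$$w(\alpha)=(1-\alpha)w+\alpha\tau e+\alpha^2g. \tag{2.2}$$

The following facts are standard.

**Lemma 2.1.**

(i) *If $\mathcal V\subset\mathbf R^p\times\mathbf R^p$ is $P_*(\kappa)$ and $(x,y)>0$, then $(u,v)\mapsto yu+xv$ is injective on $\mathcal V$. Hence $\dim\mathcal V\le p$. In particular, $\dim\mathcal L=n$, and (2.1) is uniquely solvable for any right-hand side.*

(ii) $\|g\|_1\le K\|\tau e-w\|^2/(2\min w)$.

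(iii) *Feasible points $z,\tilde z$ satisfy $x^T\tilde y+\tilde x^Ty\le(1+4\kappa)(x^Ty+\tilde x^T\tilde y)$.*

**Proof:** (i) If $yu+xv=0$, then $uv=-(y/x)u^2\le0$, and (1.2) forces $u=v=0$. Also $\dim\mathcal L\ge n$, since $\mathcal L$ is defined by $n$ equations.

(ii) By (2.1), $4w^ig^i\le(\tau-w^i)^2$. By (1.2), $\|g\|_1\le2K\sum_i\max(g^i,0)$.

(iii) Apply (1.2) to $z-\tilde z$ and use $(x-\tilde x)(y-\tilde y)\le xy+\tilde x\tilde y$. □

The rules of [5] enforce $\alpha_k\le1$. A small example shows how far this must be relaxed.

**Proposition 2.1.** *There is a monotone problem with $n=2$ on which no sequence of Algorithm 1 with $\limsup\alpha_k<2$ has a superlinearly convergent gap.*

**Proof:** Take the linear equations whose solutions are $x=(u,1)$, $y=(u,v)$. A step gives

$$u_+=\Big(1-\frac\alpha2\Big)u+\frac{\alpha\tau}{2u},\qquad v_+=(1-\alpha)v+\alpha\tau. \tag{2.3}$$

If $\alpha_k\le\bar\alpha<2$ for $k\ge k_0$, then $x_k^Ty_k\ge u_k^2\ge(1-\bar\alpha/2)^{2(k-k_0)}u_{k_0}^2$. □

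Formula (2.3) also motivates our rules. A unit step with a tiny $\tau$ makes $v$ much smaller than $u^2$. A second step with $\alpha$ close to $2$ and $\tau=\frac34v$ then keeps $v$ positive and nearly annihilates $u$. If each step pushes the larger of $u^2$ and $v$ far below the smaller, the gap falls superlinearly at every step.

## 3 Choices of Parameters

Fix

$$\theta=\frac1{4K},\qquad \gamma=\min\Big(\frac14,\frac{\min w_0}{\mu_0}\Big).$$

**Procedure 1** (safe step with parameter $\delta\in(0,\theta]$). *Take $\sigma=1-\delta/\sqrt n$ and*

$$\alpha=1\ \text{ if } d\le\theta,\qquad \alpha=\frac{\gamma}{4K(1+d^2)}\ \text{ if } d>\theta .$$

The fast steps follow a fixed schedule. Let $f_1=f_2=1$, $f_3=2,\dots$ be the Fibonacci numbers. For $0<t\le1/2$ and $m\ge0$, define

$$\begin{aligned}
\rho_m&=t^{a_m},& a_m&=f_{m+2}+m+4,\\
\omega_m&=t^{b_m},& b_m&=f_{m+3}+3m+8,\\
\lambda_m&=t^{c_m},& c_m&=2^m+m-1.
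\end{aligned}$$

Thus $\rho_0^2=\omega_0=t^{10}$ and $\lambda_0=1$. Put $\varepsilon_m=t^{m+1}$. Comparing exponents gives

$$\frac{\rho_m\omega_m}{\omega_{m+1}}=\varepsilon_m,\qquad \frac{\omega_{m+1}}{\rho_m\rho_{m+1}}=t\,\varepsilon_m,\qquad \frac{\lambda_m^2\rho_0}{\lambda_{m+1}}=t^2\varepsilon_m . \tag{3.1}$$

Since $f_{m+1}\ge m$ and $2f_{m+3}\ge3f_{m+2}$, we also have

$$\max\Big(\rho_m,\ \frac{\omega_m}{\rho_m},\ \frac{\rho_{m+1}}{\rho_m},\ \frac{\omega_{m+1}}{\omega_m},\ \frac{\omega_{m+1}}{\rho_m^2},\ \lambda_m\rho_0\Big)\le\varepsilon_m,\qquad \omega_m\le\rho_m^{3/2}. \tag{3.2}$$

There are three kinds of fast step. Each assigns a pair of *levels* $(\rho,\omega)$ to the point it produces.

| Step | $\tau$ | $\alpha$ | Levels of the new point |
|---|---|---|---|
| $\mathrm U_m$ (unit) | $2\omega_{m+1}$ | $1$ | $(\rho_m/2,\ 2\omega_{m+1})$ |
| $\mathrm D_m$ (nearly doubled) | $\frac32\omega_{m+1}$ | $2-4\rho_{m+1}/\rho_m$ | $(\rho_{m+1},\ \omega_{m+1})$ |
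| $\mathrm A_m$ (nearly affine) | $(\lambda_m\rho_0)^3$ | $1-\lambda_{m+1}/\lambda_m$ | $(\lambda_{m+1}\rho_0,\ \lambda_{m+1}\omega_0)$ |

All these step-lengths lie in $(0,2)$, because $a_{m+1}-a_m\ge2$ and $c_{m+1}>c_m$. To monitor the fast steps we use the index set

$$I(z)=\{i:\min(x^i,y^i)\ge\mu^{3/4}\}.$$

**Procedure 2** (trial number $j$, started at a point with $d\le\theta$).

**Step 1.** *Take $j$ safe steps with $\delta=\theta/j$. At the resulting point set $t=\mu^{1/10}$ and $I=I(z)$. If $t>1/2$, the trial fails. Otherwise this point has levels $(\rho_0,\omega_0)$.*

**Step 2.** *If $I\neq\emptyset$, take the steps $\mathrm U_0,\mathrm D_0,\mathrm U_1,\mathrm D_1,\dots$. If $I=\emptyset$, take the steps $\mathrm A_0,\mathrm A_1,\dots$. The trial fails as soon as a step $z\to z_+$, with index $m$ and new levels $(\rho,\omega)$, violates one of the following tests:*

* (T1) $\tau<\mu$ *and* $z_+>0$;
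* (T2) $w_+^i/\rho^2\in[\frac12,2]$ *for $i\in I$, and* $w_+^i/\omega\in[\frac12,2]$ *for $i\notin I$*;
* (T3) $\|z_+-z\|\le(3/4)^m$;
* (T4) $I(z_+)=I$, *if the step is $\mathrm D_m$.*

**Algorithm 2.** *From $z_0$, take safe steps with $\delta=\theta$ until $d\le\theta$. Then, for $j=1,2,\dots$:*

**Step 1.** *Save the current point and run trial $j$ from it.*

**Step 2.** *If the trial fails after a total of $p$ steps, discard them, return to the saved point, and take $p$ safe steps with $\delta=\theta$.*

A trial that never fails continues forever. We write $\{z_k\}$ for the sequence of points that are never discarded. By (T1) and the lemmas of Section 4, it is a sequence of Algorithm 1. The set $I$ does not enter the system (2.1).

The following variant does use $I$ in the direction, and so lies outside Algorithm 1.

**Algorithm 3.** *Proceed as in Algorithm 2, but use the steps $\mathrm A_0,\mathrm A_1,\dots$ in every trial. In these steps, for $i\in I$, replace the component $\tau-w^i$ of the right-hand side of (2.1) by $\tau-2w^i$.*

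## 4 Polynomiality

The first lemma is the usual short-step estimate; compare [7, 8].

**Lemma 4.1.** *A safe step from a strictly feasible point with $d\le\theta$ gives a strictly feasible point with*

$$d_+\le\frac{d+\delta}4,\qquad \frac{\mu_+}\mu\le1-\frac\delta{\sqrt n}+\frac{d+\delta}{6n}.$$

*In particular $d_+\le\theta$, and $\mu_+/\mu\le1-1/(6K\sqrt n)$ when $\delta=\theta$.*

**Proof:** Since $w-\mu e$ is orthogonal to $e$, we have $\|\tau e-w\|^2=\mu^2(d^2+\delta^2)$. Also $\min w\ge3\mu/4$. Lemma 2.1(ii) gives

$$\|g\|_1\le\tfrac23K(d^2+\delta^2)\mu\le\tfrac16(d+\delta)\mu\le\mu/12 .$$

As $\tau\ge3\mu/4$, the products (2.2) are positive for $0\le\alpha\le1$. Hence $z_+>0$ by continuity.

Now $\mu_+=\tau+e^Tg/n$, which gives the stated upper bound and $\mu_+\ge2\mu/3$. Finally, $\|w_+-\mu_+e\|\le\|g\|$ gives the bound on $d_+$. □

**Lemma 4.2.** *The initial phase of Algorithms 2 and 3 preserves strict feasibility and ends after $O\big((K/\gamma)(d_0^2+\ln4K)\big)$ steps. It increases $\ln\mu$ by at most $O(\ln4K)$.*

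**Proof:** Suppose $d>\theta$ and $\min w\ge\gamma\mu$. Lemma 2.1(ii) gives $\|g\|_1\le Kd^2\mu/\gamma$, so

$$\alpha\|g\|_1\le\frac{d^2\mu}{4(1+d^2)}\le\mu\min\Big(\frac14,\frac d8\Big).$$

By (2.2) and $\tau\ge3\mu/4$, the products stay positive along the step, and

$$1-\frac\alpha2\le\frac{\mu_+}\mu\le1+\frac\alpha{4n},\qquad \min w_+\ge\Big((1-\alpha)\gamma+\frac\alpha2\Big)\mu\ge\gamma\mu_+ .$$

Thus $\min w\ge\gamma\mu$ holds throughout the phase. Moreover,

$$d_+\le\frac{1-7\alpha/8}{1-\alpha/2}\,d\le\Big(1-\frac{3\alpha}8\Big)d.$$

Hence $d^2+\ln d$ decreases by at least $\frac38\alpha(1+d^2)=3\gamma/(32K)$ per step, which proves the step count.

The step-lengths other than the last sum to at most $\frac83\ln(d_0/\theta)$, and $d_0\le n$. The total increase of $\ln\mu$ is therefore at most $(\frac83\ln(4Kn)+1)/(4n)=O(\ln4K)$. □

**Theorem 4.1.** *Let $L\ge1$ and $x_0^Ty_0\le2^L$. Under the standing assumptions, each of Algorithms 2 and 3 computes a strictly feasible point with $x^Ty\le2^{-L}$ after solving*

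$$O\Big(K\sqrt n\,(L+\ln4K)+\frac K\gamma\,(d_0^2+\ln4K)\Big)$$

*linear systems, including those in failed trials. The second term is absent if $d_0\le\theta$.*

**Proof:** Each step solves one system. Consider any moment before such a point has been computed. Let $S$ be the number of safe steps taken outside trials since the initial phase. Lemmas 4.1 and 4.2 give $S=O(K\sqrt n(L+\ln4K))$.

Every trial except the latest has been followed by equally many safe steps. These trials therefore contain at most $S$ steps in total, and the latest trial has number $j\le S+1$.

By (T2) and $t\le1/2$, an accepted fast step with index $m$ gives $x^Ty\le2n\,2^{-m}$. So the latest trial contains at most $j+O(L+\ln n)$ steps. The total after the initial phase is at most $3S+O(L+\ln n)$. □

**Corollary 4.1.** *If $\kappa=0$ and $\Gamma=\max w_0/\mu_0$, the bound is $O(\sqrt nL+n\Gamma/\gamma)$. It is $O(\sqrt nL)$ if $d_0\le1/4$.*

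This follows from $d_0^2\le n\Gamma$. The corresponding estimate in [5] is $O(nL\,\Gamma/\gamma^2)$.

## 5 Superlinear Convergence

Constants in this section may depend on the problem.

By Lemma 2.1(iii) with $\tilde z=z_0$, the feasible points with $\mu\le1$ form a compact set. Safe steps alone drive $\mu$ to zero, so the solution set $\mathcal S$ is nonempty. The same inequality gives $x\tilde y=\tilde xy=0$ for any two solutions, so $\mathcal S$ is convex.

Let $J$ be the set of indices $i$ for which $x^i=y^i=0$ in every solution, and let $B$ be its complement. Interchanging the names of $x^i$ and $y^i$ affects neither (1.2) nor the algorithms. We may therefore assume that every solution has $y=0$ and $x^J=0$, and that some solution $z_*$ has $x_*^B>0$. Since $h\ne0$, the set $B$ is nonempty. A strictly complementary solution exists exactly when $J=\emptyset$.

We order the variables as $z=(x^B,z^J,y^B)$, where $z^J=(x^J,y^J)$. The next estimates are well known; compare [10, 13].

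**Lemma 5.1.** *For feasible points with $\mu\le1$,*

$$x^B=O(1),\qquad z^J=O(\sqrt\mu),\qquad y^B=O(\mu).$$

**Proof:** The first bound follows from compactness, and the third from Lemma 2.1(iii) with $\tilde z=z_*$.

For the second, select one variable from each pair $(x^i,y^i)$, and let $\pi(z)$ be the vector of selected variables. The feasible points with $\pi=0$ form a polyhedron contained in $\mathcal S$. If it is nonempty, Hoffman's lemma [4] bounds the distance from a feasible $z$ to it by $O(\|\pi(z)\|)$. If it is empty, $\|\pi(z)\|$ is bounded away from zero on our compact set. In both cases $\operatorname{dist}(z,\mathcal S)=O(\|\pi(z)\|)$.

There are finitely many selections. Selecting the smaller variable of each pair gives $\|\pi(z)\|^2\le n\mu$. □

Given levels $(\rho,\omega)$, the *scaled version* of a point is

$$(\xi,s,\eta)=(x^B,\ z^J/\rho,\ y^B/\omega),\qquad s=(s^x,s^y).$$

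Directions are scaled in the same way, and $\mathcal L(\rho,\omega)$ denotes the scaled version of $\mathcal L$. Define

$$\begin{aligned}
\mathcal U&=\{p:(p,0,0)\in\mathcal L\},\\
\mathcal V&=\{q:(p,q,0)\in\mathcal L\text{ for some }p\},\\
\mathcal W&=\{r:(p,q,r)\in\mathcal L\text{ for some }p,q\}.
\end{aligned}$$

**Lemma 5.2.** *There are linear maps $G_1,G_2,G_3$ such that, for all $\rho,\omega>0$,*

$$\mathcal L(\rho,\omega)=\Big\{\Big(p+\rho G_1q+\omega G_2r,\ \ q+\frac\omega\rho G_3r,\ \ r\Big):(p,q,r)\in\mathcal U\times\mathcal V\times\mathcal W\Big\}. \tag{5.1}$$

*The subspaces $\mathcal U\times\mathcal W$ and $\mathcal V$ are $P_*(\kappa)$ and have dimensions $|B|$ and $|J|$.*

**Proof:** Choose linear maps such that $(G_1q,q,0)\in\mathcal L$ for $q\in\mathcal V$ and $(G_2r,G_3r,r)\in\mathcal L$ for $r\in\mathcal W$. Every element of $\mathcal L$ is uniquely the sum of one vector of each of these forms and a vector $(p,0,0)$ with $p\in\mathcal U$. Rescaling gives (5.1), and the three dimensions sum to $n$.

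When $\omega=\rho^2$, scaling divides all $n$ products by $\rho^2$, so $\mathcal L(\rho,\rho^2)$ is $P_*(\kappa)$. Letting $\rho\to0$ in (5.1) shows that $\mathcal U\times\mathcal V\times\mathcal W$ is $P_*(\kappa)$. Hence so are $\mathcal U\times\mathcal W$ and $\mathcal V$. By Lemma 2.1(i) their dimensions are at most $|B|$ and $|J|$, and equality follows. □

For $(\xi,\eta)>0$ there is consequently a unique pair $(p_c,r_c)\in\mathcal U\times\mathcal W$ with

$$\eta\,p_c+\xi\,r_c=e-\xi\eta. \tag{5.2}$$

In the next lemma the errors on $B$ and on $J$ have different sizes. This difference produces the Fibonacci schedule.

**Lemma 5.3.** *Let $\mathcal K$ be a compact set of positive vectors. Suppose that $z$ is feasible, its scaled version lies in $\mathcal K$, $\rho+\omega/\rho$ is sufficiently small, and $0<\tau\le\min(\omega,\rho^2)$. Then the following hold, with constants depending only on $\mathcal K$ and the problem.*

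(i) $\eta\in\mathcal W$ *and* $\operatorname{dist}(\xi-x_*^B,\mathcal U)=O(\rho)$.

(ii) *The scaled solution of (2.1) satisfies*

$$\begin{aligned}
\Delta\xi&=(\tau/\omega)\,p_c+O(\rho),\\
\Delta s&=-s/2+O(\omega/\rho+\tau/\rho^2),\\
\Delta\eta&=-\eta+(\tau/\omega)(\eta+r_c)+O(\rho).
\end{aligned}$$

(iii) *If the right-hand side is modified as in Algorithm 3 with $I=J$, then*

$$(\Delta\xi,\Delta s,\Delta\eta)=(0,-s,-\eta)+O(\rho+\tau/\omega+\tau/\rho^2).$$

**Proof:** (i) Since $z-z_*\in\mathcal L$, the vector $(\xi-x_*^B,s,\eta)$ has the form (5.1). Its last two parameters are $\eta\in\mathcal W$ and

$$\hat s=s-(\omega/\rho)G_3\eta\in\mathcal V.$$

Both are bounded, and $\omega\le\rho$. This proves (i).

(ii) The scaled equations are

$$\eta\,\Delta\xi+\xi\,\Delta\eta=\frac\tau\omega e-\xi\eta,\qquad s^y\Delta s^x+s^x\Delta s^y=\frac\tau{\rho^2}e-s^xs^y. \tag{5.3}$$

Represent the direction by $(p,q,r)$ as in (5.1). The resulting linear operator differs by $O(\rho+\omega/\rho)$ from the block diagonal operator

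$$(p,r)\mapsto\eta p+\xi r,\qquad q\mapsto s^yq^x+s^xq^y .$$

By Lemmas 2.1(i) and 5.2, both blocks have inverses that are bounded on $\mathcal K$. The full operator therefore has a uniformly bounded inverse. The right-hand sides are bounded, so $(p,q,r)=O(1)$.

The first equation in (5.3) now reads

$$\eta p+\xi r=(\tau/\omega)e-\xi\eta+O(\rho).$$

Without the error term, its solution in $\mathcal U\times\mathcal W$ is $(\tau/\omega)(p_c,r_c)-(1-\tau/\omega)(0,\eta)$. The second equation reads

$$s^yq^x+s^xq^y=-s^xs^y+O(\omega/\rho+\tau/\rho^2),$$

and $q=-\hat s/2$ satisfies it to the same accuracy. Inverting each block and substituting in (5.1) proves (ii).

(iii) The last term in (5.3) becomes $-2s^xs^y$. The parameters $(0,-\hat s,-\eta)$ give an element $(O(\rho),-s,-\eta)$ of $\mathcal L(\rho,\omega)$. Its residual in the modified equations is $O(\rho+\tau/\omega+\tau/\rho^2)$, and the inverse of the operator is uniformly bounded. □

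**Lemma 5.4.** *In each of Algorithms 2 and 3, some trial never fails.*

**Proof:** Suppose that every trial fails. Then infinitely many safe steps are taken outside trials, so $\mu\to0$ at the saved points.

Consider Step 1 of trial $j$. By Lemma 4.1, after $l$ of its steps we have $d\le4^{-l}\theta+\theta/(3j)$. The sum of $d+\delta$ over these steps is at most $8\theta/3$, so $\mu$ grows by a factor of at most $2$. At the end of Step 1, therefore, $d\to0$ and $t\to0$ as $j\to\infty$.

Scale these points by their levels $(\sqrt\mu,\mu)$. By Lemma 5.1 the scaled points are bounded, and their products tend to one. A subsequence converges to a positive vector $(\bar\xi,\bar s,\bar\eta)$ whose products all equal one. From now on $j$ is a large index in this subsequence. For $i\in J$ we have $\min(x^i,y^i)=\Theta(\sqrt\mu)$, and for $i\in B$ we have $y^i=O(\mu)$. Thus $I=J$.

Let $\mathcal K$ be a closed ball about $(\bar\xi,\bar s,\bar\eta)$, so small that its points are positive and have all products in $[\frac12,2]$. We scale each point of the trial by its own levels and show by induction that it lies in $\mathcal K$. The other hypotheses of Lemma 5.3 follow, for small $t$, from (3.2) and the table in Section 3. All constants below are independent of $j$ and $m$.

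*Case 1: the trial uses the steps $\mathrm A_m$.* This covers Algorithm 3, and Algorithm 2 when $J=\emptyset$.

Before step $\mathrm A_m$ we have $\rho=\lambda_m\rho_0$, $\omega/\rho=t^5$, $\omega\ge\rho^2$ and $\tau=\rho^3$. By Lemma 5.3(iii), the scaled direction is $(0,-s,-\eta)+O(\rho)$.

Put $\beta=\lambda_{m+1}/\lambda_m$. The step-length is $1-\beta$, and both levels are multiplied by $\beta$. So the scaled point changes by $O(\rho/\beta)$, which is $O(\varepsilon_m)$ by (3.1). Since $\sum_m\varepsilon_m\le2t$, all scaled points remain in $\mathcal K$ for large $j$.

*Case 2: the trial uses the steps $\mathrm U_m,\mathrm D_m$.* Here $J\ne\emptyset$. For a scaled feasible point in $\mathcal K$, write

$$u=\xi-\bar\xi,\qquad v=\eta-\bar\eta,\qquad E=\|u\|+\|v\|.$$

Passing to the limit in Lemma 5.3(i) gives $\bar\xi-x_*^B\in\mathcal U$ and $\bar\eta\in\mathcal W$. Hence $(u,v)$ is within $O(\rho)$ of $\mathcal U\times\mathcal W$. Since $\bar\xi\bar\eta=e$, equation (5.2) is equivalent to

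$$\eta(p_c+u)+\xi(r_c+v)=uv.$$

It follows that

$$p_c=-u+O(E^2+\rho),\qquad r_c=-v+O(E^2+\rho). \tag{5.4}$$

Let $(\xi,s,\eta)$ be the scaled point before $\mathrm U_m$. Use one prime for quantities after $\mathrm U_m$ and two primes for quantities after $\mathrm D_m$.

Step $\mathrm U_m$ changes the levels from $(\rho_m,\omega_m)$ to $(\rho_m/2,\tau)$, where $\tau=2\omega_{m+1}$. Lemma 5.3(ii), (3.1) and (3.2) give

$$\begin{aligned}
\xi'&=\xi+\Delta\xi=\xi+O(\varepsilon_m),\\
s'&=2(s+\Delta s)=s+O(\varepsilon_m),\\
\eta'&=\frac{\omega_m}{\tau}(\eta+\Delta\eta)=\eta+r_c+O\Big(\frac{\rho_m\omega_m}{\omega_{m+1}}\Big)=\eta+r_c+O(\varepsilon_m).
\end{aligned}$$

By (5.4),

$$u'=u+O(\varepsilon_m),\qquad v'=O(E^2+\varepsilon_m). \tag{5.5}$$

In step $\mathrm D_m$ we have $\tau/\omega=3/4$ and $\alpha=2(1-\beta)$, where $\beta=2\rho_{m+1}/\rho_m\le2\varepsilon_m$. The first level is multiplied by $\beta$ and the second is halved. Provided $(\xi',s',\eta')\in\mathcal K$, Lemma 5.3(ii) gives

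$$\begin{aligned}
\xi''&=\xi'+\alpha\Delta\xi=\xi'+\tfrac32p_c'+O(\varepsilon_m),\\
s''&=\frac{s'+\alpha\Delta s}{\beta}=s'+O\Big(\frac{\omega_{m+1}}{\rho_m\rho_{m+1}}\Big)=s'+O(\varepsilon_m),\\
\eta''&=2(\eta'+\alpha\Delta\eta)=\eta'+3r_c'+O(\varepsilon_m).
\end{aligned}$$

Applying (5.4) at the primed point and then (5.5), we obtain

$$u''=-u/2+O(E^2+\varepsilon_m),\qquad v''=O(E^2+\varepsilon_m).$$

Let $E_m$ and $s_m$ be the values before $\mathrm U_m$. We have shown that, for some constant $C$,

$$E_{m+1}\le\tfrac12E_m+C(E_m^2+t^{m+1}),\qquad \|s_{m+1}-s_m\|\le Ct^{m+1}.$$

Put $\bar E=E_0+8Ct$. This tends to zero with $j\to\infty$, so we may assume $C\bar E\le1/8$. The recurrences then preserve the bounds

$$E_m\le\bar E\,(3/4)^m,\qquad \|s_m-s_0\|\le C\sum_{l<m}t^{l+1}\le 2Ct. \tag{5.6}$$

By (5.6) and the estimates for $\mathrm U_m$, both the unprimed and the primed points are within $O(\bar E+\|s_0-\bar s\|)$ of the center of $\mathcal K$. For large $j$ they lie in $\mathcal K$, which closes the induction.

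*The tests.* Membership in $\mathcal K$ gives positivity and (T2).

Before $\mathrm A_m$ we have $\mu\ge\rho^2/2>\rho^3=\tau$. Before $\mathrm U_m$ or $\mathrm D_m$ we have $\mu\ge\rho_m^2/(8n)$, because $J\ne\emptyset$, while $\tau\le2t\rho_m^2$. So (T1) holds for small $t$.

The unscaled blocks $z^J$ and $y^B$ are $O(\varepsilon_m)$ before and after a step with index $m$. The block $x^B=\xi$ moves by $O(\varepsilon_m)$ in Case 1 and by $O(\bar E(3/4)^m)$ in Case 2. So (T3) holds for large $j$.

After $\mathrm D_m$, (3.2) gives $\mu^{3/4}=O(\rho_{m+1}^{9/8})$. Also $\min(x^i,y^i)=\Theta(\rho_{m+1})$ for $i\in J$, and $y^i=O(\mu)$ for $i\in B$. So (T4) holds for small $t$.

Thus trial $j$ never fails when $j$ is large, which is a contradiction. □

We can now prove the main result. The trial that never fails need not be one of the late trials just analyzed, so we derive the rates from the tests.

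**Theorem 5.1.** *Under the standing assumptions, Algorithm 2 discards only finitely many steps. The remaining sequence $\{z_k\}$ is a sequence of Algorithm 1 with $0<\sigma_k<1$ and $0<\alpha_k<2$, and it has the following properties.*

(i) *It converges to a solution of (1.1).*

(ii) *The gap $x_k^Ty_k$ converges to zero Q-superlinearly, with Q-order at least $\sqrt5-1$.*

(iii) *The gap and every product $x_k^iy_k^i$ have two-step Q-order at least $(1+\sqrt5)/2$.*

(iv) *If a strictly complementary solution exists, the gap and every product have Q-order at least two.*

**Proof:** By Lemma 5.4, the tail of the sequence is a single trial that passes all tests. By (T3) it is a Cauchy sequence, and by (T2) its products tend to zero. This proves (i).

If this trial has $I=\emptyset$, every product is $\Theta(t^{c_{m+1}})$ after step $\mathrm A_m$. Since $c_{m+1}/c_m\to2$, statements (ii)–(iv) follow.

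Suppose $I\ne\emptyset$. For $i\in B$, Lemma 5.1 gives $y^i=O(\mu)$, so $i\notin I(z_k)$ for large $k$. By (T4), $I\subset J$. Hence the problem is degenerate and (iv) does not apply. Since $B\ne\emptyset$, both $I$ and its complement are nonempty.

By (T2), the products have the following sizes.

| | $i\in I$ | $i\notin I$ |
|---|---|---|
| after $\mathrm U_m$ | $\Theta(t^{2a_m})$ | $\Theta(t^{b_{m+1}})$ |
| after $\mathrm D_m$ | $\Theta(t^{2a_{m+1}})$ | $\Theta(t^{b_{m+1}})$ |

Since $f_{m+1}/f_m\to\varphi$, both $a_{m+1}/a_m$ and $b_{m+1}/b_m$ tend to $\varphi$, and

$$\frac{b_{m+1}}{2a_m}\to\frac{\varphi^2}2\approx1.309,\qquad \frac{2a_{m+1}}{b_{m+1}}\to\frac2\varphi=\sqrt5-1\approx1.236 .$$

For large $m$ the successive exponents of $t$ in the gap are therefore

$$2a_m,\quad b_{m+1},\quad 2a_{m+1},\quad b_{m+2},\quad\dots$$

The one-step ratios of these exponents give (ii). Their two-step ratios, together with the table, give (iii). □

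**Theorem 5.2.** *Under the standing assumptions, Algorithm 3 discards only finitely many steps, and its remaining iterates converge to a solution. The gap and every product $x_k^iy_k^i$ have Q-order at least two, whether or not the problem is degenerate.*

**Proof:** Convergence follows from Lemma 5.4, (T2) and (T3), as above. After step $\mathrm A_m$, the products are $\Theta(t^{2c_{m+1}})$ on $I$ and $\Theta(t^{c_{m+1}})$ off $I$. Finally, $c_{m+1}/c_m\to2$. □

## 6 Concluding Remarks

Within the framework of [5], we have obtained a Q-superlinearly convergent gap without assuming strict complementarity or convergence of the iterates. We have also extended the problem class to $P_*(\kappa)$ and, for monotone problems, reduced the coefficient of $L$ from $n$ to $\sqrt n$. There is no conflict with the negative results of [2, 13], because on degenerate problems every second step of our alternating rule is asymptotically twice a Newton step.

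The advance over later work is in the local theory. The global bound matches the classical short-step bound, up to start-up terms, and does not improve it. In the alternating phase the iterates leave every neighborhood $\min w\ge c\mu$ with $c>0$, and the individual products are superlinear over two steps rather than one. The higher-order methods of [15, 17] achieve larger orders per factorization by using more solves. We do not claim that the orders $\sqrt5-1$ and $\varphi$ are optimal, and we have not studied the effect of rounding errors.
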